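\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Control under a small bankruptcy probability]
{Second-order asymptotically optimal control of a company with debt liability under a small bankruptcy probability constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A company with a constant debt rate and Brownian risk chooses its dividends and a business activity rate in $[\alpha,\beta]$, where $0<\alpha<\beta$ and the rate $\beta$ is profitable. It may pay a dividend only if its conditional probability of bankruptcy within the next $T$ units of time is at most $\eps$. Liang and Sun found the best member of a one-parameter family of barrier policies under this test. We optimize over all policies adapted to the Brownian motion, for fixed $T$ and $\eps\to0$. We obtain a two-term expansion of the optimal return, uniform in the initial reserve, and construct policies that attain it. The first term is explicit. The coefficient of the second is the critical value of a control problem that involves neither $\eps$ nor $T$. For a fixed initial reserve, the return of the barrier policy is only of the order of the optimal return raised to the power $\beta/\alpha$. No policy whose activity rate is a Lipschitz function of the current reserve improves on that order.

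\medskip\noindent
{\bf MSC}(2020): Primary 91G05, 93E20; Secondary 60H10, 60J60.

\medskip\noindent
{\bf Keywords:} Regular-singular control; Debt liability; Solvency test; Optimal dividends; Asymptotic expansion.
\end{abstract}
\maketitle

\section{\bf Introduction}

We consider a company that services a debt at a constant rate and can scale its business up or down between two positive bounds. A larger scale brings more profit and more risk. The management wants to maximize the expected discounted dividends, but it may pay only when bankruptcy within the next $T$ units of time has probability at most $\eps$.

Without this requirement the problem was solved by Choulli, Taksar and Zhou \cite{CTZ}(2003). The requirement goes back to Paulsen \cite{P}(2003), who forbade dividends below a fixed level and calibrated the level by a finite-time ruin probability. Bai, Hunting and Paulsen \cite{BHP}(2012) imposed it at the payment dates of lump sum barrier policies, and Avanzi, Chen, Henriksen and Wong \cite{ACHW}(2022) used a fixed level in an asset-liability model. Risk control was added by He, Hou and Liang \cite{HHL}(2008) and Liang and Yao \cite{LY}(2010). A different constraint, imposed once at time zero, was studied by Grandits \cite{G}(2015).

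The closest work is Liang and Sun \cite{LS}(2010), whose model we use. For each level $b$ they find the most profitable policy that pays nothing below $b$. Their main theorem selects the least level $b^*$ at which this policy passes the test. In that procedure the activity rate is chosen without regard to the test, so the question of how much a company that passes the test can earn is left open.

We answer this question for fixed $T$ and $\eps\to0$, under the assumptions of Section 2. Let $z$ be the upper $\eps/2$ quantile of the standard normal law. We prove that the optimal return over all policies that pass the test equals the return of a barrier placed at
\[
\sigma\alpha\sqrt T\,z-(\mu\alpha-\delta)T+(\kappa+o(1))\frac{\sigma\alpha\sqrt T}{z},
\]
whereas $b^*=\sigma\beta\sqrt T\,z+O(1)$. The barrier policy at this lower level fails the test, and the return is attained by policies that remember the time of their last payment. We also show that the theorem of \cite{LS} extends, up to a constant factor, to all policies with a Lipschitz feedback activity rate. Our results are asymptotic. We do not identify an exact optimizer for fixed $\eps$, and we characterize $\kappa$ without giving a closed form.

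Three ideas are borrowed. Rescaling to a long-run local control problem is familiar from the theory of small transaction costs, see Soner and Touzi \cite{ST}(2013) and Cai, Rosenbaum and Tankov \cite{CRT}(2017). Treating the conditional value of a constraint as a state variable follows Bouchard, Elie and Touzi \cite{BET}(2009). Comparing volatilities through convex test functions is in the spirit of Hajek \cite{H}(1985).

Section 2 sets up the problem and Section 3 states and interprets the main result. Section 4 determines how far risk control can reduce the bankruptcy probability, and Section 5 works out an example. Section 6 collects the lemmas that Section 7 uses to prove the main result. These lemmas are proved in the appendix.

\section{\bf Mathematical Model}

Let $W$ be a standard Brownian motion and $\{\F_t\}$ its augmented filtration. Fix $\mu,\sigma,\delta,c,T>0$ and $0<\alpha<\beta<\infty$, and assume $\mu\beta>\delta$. For $a\in[\alpha,\beta]$ put
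\[
m_a=\mu a-\delta,\qquad s_a=\sigma a,\qquad
\A^a=\tfrac12s_a^2\partial_y^2+m_a\partial_y .
\]
A policy $\pi=(a,L)$ is a pair of c\`adl\`ag adapted processes, with $a_t\in[\alpha,\beta]$, $L$ nondecreasing and $L_{0-}=0$. The reserve, the time of bankruptcy and the return are
\begin{gather*}
R_t=x+\int_0^tm_{a_u}du+\int_0^ts_{a_u}dW_u-L_t,\qquad
\tau=\inf\{t:R_t\le0\},\\
J(x,\pi)=\E\int_{[0,\tau]}e^{-ct}dL_t .
\end{gather*}
No payment may exceed the reserve, and $L$ is constant after $\tau$. We use the notation
\[
\int\phi(R)\circ dL=\int\phi(R_t)\,dL^c_t+\sum_t\int_{R_t}^{R_{t-}}\phi(y)\,dy,
\]
where $L^c$ is the continuous part of $L$.

Let $p_t=\Prob[\tau\le t+T\,|\,\F_t]$. More precisely, $p$ is the optional projection of the right-continuous process $\one_{\{\tau\le t+T\}}$, so $p$ is right-continuous. We call $\pi$ \emph{solvent} if
\begin{equation}\label{test}
\int_{[0,\infty)}\one_{\{p_t>\eps\}}\,dL_t=0\quad\text{a.s.}
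\end{equation}
The optimal return function is
\[
V(x)=\sup\{J(x,\pi):\pi\text{ is solvent}\}.
\]
We write $V_{\rm fb}(x)$ for the supremum over those solvent policies with $a_t=a(R_t)$ for some Lipschitz function $a(\cdot)$. This function may depend on $\eps$, and neither its Lipschitz constant nor the form of $L$ is restricted.

\medskip\noindent{\bf Barrier policies.}
We use the following result of \cite{CTZ}, recalled in Sections 6 and 8 of \cite{LS}. There are $b_0>0$, a Lipschitz function $a^*:[0,\infty)\to[\alpha,\beta]$ equal to $\beta$ on $[b_0,\infty)$, and a concave $h\in C^2[0,b_0]$ with $h(0)=0$, $h'(b_0)=1$, $h''(b_0)=0$, such that
\begin{equation}\label{hjb}
\max_{a\in[\alpha,\beta]}\A^ah(y)=\A^{a^*(y)}h(y)=ch(y)
\end{equation}
on $[0,b_0]$. Let $r>0>r_-$ be the roots of $\frac12s_\beta^2r^2+m_\beta r=c$. We extend $h$ by solving $\A^\beta h=ch$, which gives
\begin{equation}\label{hprime}
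h'(y)=\frac{re^{r_-(y-b_0)}-r_-e^{r(y-b_0)}}{r-r_-},\qquad y\ge b_0 .
\end{equation}
As $h',h''>0$ on $(b_0,\infty)$, equation \eqref{hjb} holds on $[0,\infty)$. For $b\ge b_0$, the policy $\pi_b^*$ that uses $a^*(R_t)$ and reflects the reserve at $b$ has return
\[
g(x,b)=\frac{h(x\wedge b)}{h'(b)}+(x-b)^+ .
\]
By Theorem 3.1 of \cite{LS}, there is a least $b^*\ge b_0$ for which $\pi^*_{b^*}$, started at $b^*$, has $\Prob[\tau\le T]\le\eps$, and the optimal return in the sense of \cite{LS} is $g(x,b^*)$. This policy is solvent by the strong Markov property. Hence
\begin{equation}\label{chain}
g(x,b^*)\le V_{\rm fb}(x)\le V(x).
\end{equation}

\medskip\noindent{\bf The local problem.}
Put $\bar v=\beta/\alpha$ and $\gamma=\mu/(r\sigma^2\alpha)$. Let $B$ be a Brownian motion with augmented filtration $\{\F^B_t\}$. A \emph{local policy} consists of a horizon $H\in[0,\infty)$ and c\`adl\`ag adapted processes $v,D$ on $[0,H]$, with $v_t\in[1,\bar v]$, $D$ nondecreasing and $D_{0-}=0$. Set
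\[
N_t=\int_0^tv_u\,dB_u,\qquad X_t=N_t-D_t,\qquad
Z_t=e^{-(H-t)/2}\,\E[e^{-X_H}|\F^B_t].
\]
For $k\ge0$, the local policy is \emph{$k$-feasible} if $Z_t\le e^k$ for $t=0$ and for $dD$-almost every $t$. With $y^-=\max\{-y,0\}$, its reward is
\begin{gather*}
\G=\int_{[0,H]}X^-\circ dD-\int_0^H\ell(v_t,X_t)\,dt,\\
\ell(v,y)=\tfrac12\big(\bar v^2-v^2\one_{\{y\le0\}}\big)+\gamma(\bar v-v).
\end{gather*}
Let $\Gamma(k)$ be the supremum of $\E\G$ over all $k$-feasible local policies of all horizons. It is nonnegative and nondecreasing in $k$. We define
\begin{equation}\label{kappa}
\kappa=\sup\{k\ge0:\Gamma(k)<\infty\}.
\end{equation}
This number depends only on $\bar v$ and $\gamma$.

\section{\bf Main Result}

Let $\Phi$ be the standard normal distribution function. Define $z$, a capital level $q$, a unit of money $\Delta$ and a unit of time $\theta$ by
\[
2\Phi(-z)=\eps,\qquad q=s_\alpha\sqrt T\,z-m_\alpha T,\qquad
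\Delta=\frac{s_\alpha\sqrt T}{z},\qquad\theta=\frac T{z^2}.
\]
Note that $\Delta^2=s_\alpha^2\theta$. Unless stated otherwise, limits are taken as $\eps\to0$, and $C$ denotes constants that depend only on $\mu,\sigma,\delta,c,\alpha,\beta,T$.

\begin{theorem}\label{main}
Under the assumptions of Section 2, $\log(2\beta^2/\alpha^2)\le\kappa<\infty$, and the following statements hold.

\medskip\noindent
(i) For every $\eta>0$ there is $\eps_\eta>0$ such that, for all $\eps<\eps_\eta$ and all $x>0$,
\begin{equation}\label{sandwich}
g\big(x,q+(\kappa+\eta)\Delta\big)\le V(x)\le g\big(x,q+(\kappa-\eta)\Delta\big).
\end{equation}
In particular, uniformly in $0<x\le q$,
\begin{equation}\label{expansion}
V(x)=\frac{h(x)}{h'(q)}\Big(1-(\kappa+o(1))\frac{r\sigma\alpha\sqrt T}{z}\Big).
\end{equation}

\medskip\noindent
(ii) The lower bound in \eqref{sandwich} is earned by one of the solvent cyclic policies defined in Section 7. Moreover, there are constants $k,M$ such that for small $\eps$ the following policy is solvent and earns at least $g(x,q+(k+1)\Delta)$ for all $x>0$.
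\begin{itemize}
\item Whenever the reserve is at least $q+(k+1)\Delta$ and the last payment, if any, is at least $M\theta$ old, pay the reserve down to $q+\Delta$.
\item Use the rate $a^*(R)$ before the first payment. At time $\theta t$ after the latest payment, use $\alpha$ if $R\le q+(M+1-t/8)\Delta$, use $a^*(R)$ if $R$ exceeds this level by $\Delta$ or more, and interpolate linearly in between.
\end{itemize}

\medskip\noindent
(iii) For each fixed $x>0$,
\[
g(x,b^*)\asymp V_{\rm fb}(x)\asymp e^{-r\sigma\beta\sqrt T\,z}\asymp V(x)^{\beta/\alpha},
\]
where $\asymp$ means that the ratio stays between two positive constants as $\eps\to0$. In particular $V(x)/g(x,b^*)\to\infty$.
\end{theorem}

\noindent{\bf Economic interpretation.}

\smallskip\noindent
(1) Since $g(x,b)\asymp e^{-rb}$, part (iii) gives $b^*=\sigma\beta\sqrt T\,z+O(1)$. The barrier policy therefore holds the capital needed by the riskiest business plan. By (i), the capital $q$ needed by the least volatile plan is asymptotically enough, and the company still earns as if it used the most profitable rule $a^*$.

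\smallskip\noindent
(2) Part (ii) shows how this is possible. To go bankrupt within time $T$ of a payment, the reserve must fall at an average speed of order $z$. The company commits to scaling down for as long as such a fall is under way. Ordinary fluctuations keep up that speed only for a time of order $z^{-2}$, so the commitment is cheap. At best, the total cost equals that of an extra capital buffer of size $\kappa\Delta$.

\smallskip\noindent
(3) By (iii), this gain is out of reach if the activity rate depends on the current reserve alone.

\section{\bf Risk Analysis}

For $t>0$ let
\[
u(t,y)=\Phi\Big(-\frac{y+m_\alpha t}{s_\alpha\sqrt t}\Big),
\]
so that $u_t=\A^\alpha u$. Under the constant rate $\alpha$ and without dividends, the probability of bankruptcy by time $t$ from $y>0$ is given by the classical formula
\begin{equation}\label{psi}
\psi(t,y)=u(t,y)+e^{-2m_\alpha y/s_\alpha^2}\,
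\Phi\Big(-\frac{y-m_\alpha t}{s_\alpha\sqrt t}\Big).
\end{equation}
By Mills' ratio, $\psi\sim2u$ as $y\to\infty$, uniformly in $t\in[T/2,T]$. We first show that no policy is asymptotically safer.

\begin{theorem}\label{risk}
For each $\eta\in(0,1)$ there is $y_\eta$ such that, for every policy, every finite stopping time $\rho$ and every $t\in[T/2,T]$,
\[
\Prob[\tau\le\rho+t\,|\,\F_\rho]\ge2(1-\eta)\,u(t,R_\rho\vee y_\eta).
\]
\end{theorem}

\begin{proof}
Condition on $\F_\rho$ and move $\rho$ to time $0$. For $y\ge R_\rho$, the reserve is dominated by $Y_t=y+\int_0^tm_{a_u}du+\int_0^ts_{a_u}dW_u$, so it is enough to bound the probability that $Y$ hits $0$. Put $\gamma_0=\mu/(\sigma^2\alpha)$. The conditions
\begin{equation}\label{convex}
\phi'\le0,\qquad\phi''+\gamma_0\phi'\ge0
\end{equation}
say that $\phi$ is a nondecreasing convex function of $e^{-\gamma_0y}$. They imply
\[
(\A^a-\A^\alpha)\phi=(a-\alpha)\big(\tfrac12\sigma^2(a+\alpha)\phi''+\mu\phi'\big)\ge0 .
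\]
Since $u_{yy}=-u_y(y+m_\alpha t)/(s_\alpha^2t)$, the function $u(t,\cdot)$ satisfies \eqref{convex} on $[\delta t,\infty)$. It is at most $1/2$ there.

{\bf Step 1.} Fix $t_0\in(0,T/2)$ with $2\Phi(-\mu\beta\sqrt{t_0}/s_\alpha)\ge1-\eta$. Suppose $t\le t_0$ and $y\le\delta t$. On $[0,t]$, the process $Y$ is at most $\mu\beta t$ plus a continuous martingale whose quadratic variation at $t$ is at least $s_\alpha^2t$. By time change, $Y$ hits $0$ by time $t$ with probability at least $1-\eta$.

Now let $y>\delta t_0$. The process $u(t_0-t,Y_t)$, stopped when $Y$ meets the line $\delta(t_0-t)$, is a submartingale bounded by $1/2$. It tends to $0$ if the line is not met on $[0,t_0]$. So the line is met with probability at least $2u(t_0,y)$. By the previous paragraph, $Y$ hits $0$ by time $t_0$ with probability at least $2(1-\eta)u(t_0,y)$.

{\bf Step 2.} Take $y_1>\delta t_0$. Let $G_0=2u(t_0,\cdot)$ on $[y_1,\infty)$, and continue $G_0$ to the left by its tangent in the variable $e^{-\gamma_0y}$. Then $G_0$ satisfies \eqref{convex} on $\mathbb R$, and $G_0\le2u(t_0,\cdot)$ on $[\delta t_0,\infty)$. Also $0\le G_0(y)\le A_1e^{-\gamma_0y}$, where the slope $A_1$ of the tangent tends to $0$ as $y_1\to\infty$. We can therefore fix $y_1$ so that
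\[
G(t,y):=\E\,G_0(y+m_\alpha t+s_\alpha W_t)\le1\qquad(y\ge0,\ 0\le t\le T).
\]
This function solves $G_t=\A^\alpha G$ and inherits \eqref{convex}. Hence $G(t-t_0-t',Y_{t'})$, $0\le t'\le t-t_0$, stopped when $Y$ hits $0$, is a bounded submartingale. Applying Step 1 at time $t-t_0$, we see that $Y$ hits $0$ by time $t$ with probability at least
\[
(1-\eta)G(t-t_0,y)\ge2(1-\eta)\big[u(t,y)-u(t-t_0,y-y_1)\big].
\]
Here we used $G_0\ge2u(t_0,\cdot)-2\cdot\one_{(-\infty,y_1)}$. The last term is $o(u(t,y))$ as $y\to\infty$, uniformly in $t\in[T/2,T]$. Since $\eta$ is arbitrary, the theorem follows.
\end{proof}

The second result shows that a feedback rule cannot slow the fall of the reserve without slowing its rise.

\begin{theorem}\label{feedback}
For each $x>0$ and all small $\eps$, we have $V_{\rm fb}(x)\le Ce^{Cx}e^{-rs_\beta\sqrt T\,z}$.
\end{theorem}

\begin{proof}
Fix a Lipschitz rule $a(\cdot)$ and write $m(y)=m_{a(y)}$, $s(y)=s_{a(y)}$. No constant below depends on the rule. Put $\lambda=rs_\beta$ and $\vartheta=m_\beta/s_\beta$, so that $\frac12\lambda^2+\lambda\vartheta=c$ and $m/s\le\vartheta$. Define
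\[
w'=(\lambda+\vartheta)(s^{-2}-w^2),\quad w(0)=1/s_\beta,\qquad F(y)=\int_0^yw .
\]
Then $1/s_\beta\le w\le1/s_\alpha$, $|w'|\le C$, and
\begin{equation}\label{super}
e^{-\lambda F}\A^{a(\cdot)}e^{\lambda F}
=\tfrac12\lambda(\lambda+\vartheta)-\tfrac12\lambda\vartheta(sw)^2+\lambda\frac ms\,sw\le c .
\end{equation}

Let $Y$ be the diffusion with coefficients $m,s$ started at $y\ge1$, and put $d=F(y)$. We claim that, for a constant $C_0$,
\begin{equation}\label{fall}
\Prob[Y\text{ hits }0\text{ by time }T]\ge e^{-(d+C_0)^2/(2T)} .
\end{equation}
Let $n=(d+A)/T$, where the constant $A\ge1$ is chosen below, and set
\[
\varphi(y')=2n\int_{y'}^\infty s(t)^{-2}e^{-2n(F(t)-F(y'))}dt .
\]
Then $0<\varphi\le C$ and $\varphi'=2n(w\varphi-s^{-2})$. It follows that
\[
\varphi=w+\frac{w'}{(\lambda+\vartheta)w}+\frac{\varphi'}{2nw}.
\]
Integrating the last term by parts and using $(1+y)/n\le C$, we get $\int_0^y\varphi\le d+C$.

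Let $\zeta$ be the minimum of $T$ and the hitting time of $0$, and let $\chi=nws+m/s$. By Girsanov's theorem, $\widetilde W=W+\int\chi(Y)dt$ is a Brownian motion up to $\zeta$ under an equivalent measure $\mathbf Q$, and $dY=-nws^2dt+s\,d\widetilde W$. It\^o's formula for the nonnegative functions $\int_0^{\cdot}\varphi$ and $F$ gives
\[
n\zeta\le d+C+\int_0^\zeta\varphi s\,d\widetilde W,\qquad
n\int_0^\zeta w^2s^2dt\le d+C+\int_0^\zeta ws\,d\widetilde W .
\]
By Chebyshev's inequality, these two stochastic integrals and $\int_0^\zeta(m/s)d\widetilde W$ are bounded in absolute value by $C$ on an event of $\mathbf Q$-probability at least $1/2$. The constants so far do not depend on $A$, so we can fix $A$ such that $\zeta<T$ on this event. On the same event,
\[
\log\frac{d\Prob}{d\mathbf Q}=\int_0^\zeta\chi\,d\widetilde W-\frac12\int_0^\zeta\chi^2dt\ge-\frac n2(d+C).
\]
This proves \eqref{fall}.

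Define $y_*$ by $F(y_*)=\sqrt T\,z-C_0$. For small $\eps$ we have $y_*>\max\{1,x\}$. If $R_t\le y_*$, the comparison theorem and \eqref{fall} give $p_t\ge e^{-z^2/2}>\eps$. So every payment of a solvent policy leaves the reserve above $y_*$. After the first visit to $y_*$, the cumulative dividends are therefore at most the running maximum of $\int m\,dt+\int s\,dW$, taken from that visit. Their expected value, discounted to the time of the visit, is at most $C$. By \eqref{super}, the expected discount factor at the visit is at most $e^{-\lambda(F(y_*)-F(x))}$. Since $F(x)\le x/s_\alpha$, the theorem follows.
\end{proof}

\section{\bf Numerical Example}

\begin{example}
Let $\mu=\sigma=\delta=\alpha=1$, $\beta=2$, $c=0.12$ and $T=9$. Then $r=0.1$, $r_-=-0.6$, $a^*\equiv2$, and $h(x)$ is a multiple of $e^{0.1x}-e^{-0.6x}$. Also $q=3z$ and $\Delta=3/z$. For fixed $x$, Theorem \ref{main} gives
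\[
V(x)=10\,(e^{0.1x}-e^{-0.6x})\,e^{-0.3z}\Big(1-\frac{0.3\,\kappa+o(1)}z\Big),
\qquad\kappa\ge\log8 .
\]
The barrier policy holds the capital $b^*=6z+O(1)$, about twice $q$, and its return is of order $e^{-0.6z}$.
\end{example}

\section{\bf Properties of $g(x,b)$ and Bankruptcy Probability}

For $b\ge b_0$ write $g=g(\cdot,b)$ and $g''(b)=g''(b-)$, and define
\begin{gather*}
\Lambda_b(a,y)=cg(y)-\A^ag(y),\qquad \omega(x)=h(x\wedge q)/h(q),\\
dI^b_t=(1-g'(R))\circ dL_t-\Lambda_b(a_t,R_t)\,dt .
\end{gather*}
The first lemma shows that $I^b$ measures the gain of a policy over $\pi_b^*$.

\begin{lemma}\label{lemg}
(a) We have $0\le\Lambda_b(a,y)\le C(1+(y-b)^+)$, and $\Lambda_b(a^*(y),y)=0$ for $y\le b$. For every policy,
\begin{equation}\label{identity}
J(x,\pi)=g(x,b)+\E\int_{[0,\tau]}e^{-ct}dI^b_t ,
\end{equation}
and the integral has finite expected total variation.

(b) For every policy, the first time $\zeta$ at which $R\ge b$ satisfies
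\[
\E[e^{-c\zeta};\zeta<\tau]\le h(x\wedge b)/h(b).
\]
The same bound holds conditionally from any stopping time.

(c) For fixed $k\in\mathbb R$, uniformly in $x>0$,
\[
g(x,q+k\Delta)=g(x,q)-(k+o(1))\,\Delta\,\omega(x).
\]
\end{lemma}

Next we rescale the bankruptcy probability. For $q+\Delta y\ge0$ put
\[
U(t,y)=\psi(T-\theta t,q+\Delta y)/\eps\quad(0\le t<z^2),\qquad U(t,y)=0\quad(t\ge z^2).
\]

\begin{lemma}\label{lemU}
Both $U(t,y)$ and $2u(T-\theta t,q+\Delta y)/\eps$ converge to $e^{-y-t/2}$, locally uniformly on $[0,\infty)\times\mathbb R$. For small $\eps$,
\[
U(t,y)\le Ce^{-y-t/2+Ct/z},
\]
and $|U_y|+|U_{yy}|$ obeys the same bound where $q+\Delta y\ge2\Delta$.
\end{lemma}

\begin{lemma}\label{lemloc}
(a) Suppose that a local policy has $X\ge-K$ $dD$-almost everywhere, and let $t\le H$ be a stopping time. On $\{X_t\ge-K\}$,
\[
\Prob\Big[\inf_{[t,H]}X<-K-y\,\Big|\,\F^B_t\Big]\le2e^{-y^2/(8\bar v^2H)}\qquad(y>0).
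\]
In particular, on this event $\E[e^{-X_H}\one_{\{|X_H|>A\}}|\F^B_t]\to0$ as $A\to\infty$, at a rate that depends only on $K,H,\bar v$.

(b) We have $Z_t\ge e^{-X_t}$. Hence (a) applies to $k$-feasible policies with $K=k$.

(c) We have $\Gamma(\log(2\bar v^2))\le\bar v^2$.
\end{lemma}

The last lemma connects the two problems. Fix $k,H\ge0$ and let $b=q+k\Delta$. Given a policy and a stopping time $\rho$, define on $\{\rho<\tau,\ R_\rho\le b\}$, for $0\le t\le H$,
\begin{equation}\label{zoom}
B_t=\frac{W_{\rho+\theta t}-W_\rho}{\sqrt\theta},\quad
v_t=\frac{a_{\rho+\theta t}}\alpha,\quad
D_t=\frac{b-R_\rho+L_{\rho+\theta t}-L_\rho}\Delta .
\end{equation}
Once the path of $W$ up to $\rho$ is frozen, this is a local policy. Its state $X$ differs from the rescaled reserve $\widetilde X_t=(R_{\rho+\theta t}-b)/\Delta$ only by the drift, so
\begin{equation}\label{drift}
|\widetilde X_t-X_t|\le Ct/z .
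\end{equation}

\begin{lemma}\label{lemblock}
Fix also $K\ge0$. Suppose that $R_t\ge b-K\Delta$ for $t=\rho$ and for $dL$-almost every $t\in[\rho,\rho+\theta H]$. Then
\[
\E\Big[\int_{[\rho,(\rho+\theta H)\wedge\tau]}e^{-c(t-\rho)}dI^b_t\,\Big|\,\F_\rho\Big]
\le r\Delta^2\big(\E[\G|\F_\rho]+o(1)\big),
\]
with equality if $R_{\rho-}\ge b$. The error term is uniform over policies, stopping times and outcomes.
\end{lemma}

\section{\bf Proof of Main Result}

We first bound the return of every solvent policy. The finiteness of $\kappa$ is not assumed.

\begin{theorem}\label{upper}
If $0<k<\kappa$, then uniformly in $x>0$,
\[
V(x)\le g(x,q+k\Delta)+o(\Delta)\,\omega(x).
\]
\end{theorem}

\begin{proof}
Fix $k'\in(k,\kappa)$ and a large $H$. Put $b=q+k\Delta$ and $\underline b=q-\Delta$, and let $\pi$ be solvent. All estimates below are uniform in $\pi$ and $x$.

{\bf Step 1: cutting into blocks.} By Lemma \ref{lemU}, $2u(T,\underline b)/\eps\to e$. By Theorem \ref{risk} and the optional section theorem, for small $\eps$ we have $p_t>\eps$ whenever $R_t\le\underline b$. So $R>\underline b$ $dL$-almost everywhere.

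Let $L'_t=\int_{[0,t]}\one_{\{R_u\le b\}}dL_u$, and define
\[
\rho_1=\inf\{t:L'_t>0\},\qquad
\rho_{n+1}=\inf\{t:L'_t>L'_{\rho_n+\theta H}\}.
\]
By right-continuity, each finite $\rho_n$ satisfies $p_{\rho_n}\le\eps$, $\rho_n<\tau$ and $\underline b\le R_{\rho_n}\le b$. Outside the blocks $[\rho_n,\rho_n+\theta H]$, dividends are paid only above $b$, so $dI^b\le0$ there.

{\bf Step 2: each block is $k'$-feasible.} Use \eqref{zoom} with $\rho=\rho_n$, and fix $\eta\in(0,1/2)$ and $A>0$. For $t\in[0,H]$, apply Theorem \ref{risk} at time $\rho+\theta H$ with horizon $T-\theta(H-t)$. Together with Lemma \ref{lemU} and \eqref{drift}, this gives for small $\eps$
\[
p_{\rho+\theta t}\ge(1-2\eta)\,\eps\,e^{-k-(H-t)/2}\,
\E\big[e^{-X_H}\one_{\{|X_H|\le A\}}\,\big|\,\F_{\rho+\theta t}\big].
\]
By right-continuity this holds for all $t\in[0,H]$ simultaneously. For $t=0$ and for $dD$-almost every $t$, we have $p_{\rho+\theta t}\le\eps$ and $X_t\ge-k-2$. By Lemma \ref{lemloc}(a), we can choose $A$, independently of $\eps$, so that at these times
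\[
Z_t\le\frac{e^k}{1-2\eta}+\eta .
\]
For small $\eta$ the right side is at most $e^{k'}$. Thus, for almost every frozen past, the local policy is $k'$-feasible, and $\E[\G|\F_{\rho_n}]\le\Gamma(k')$. Now \eqref{identity} and Lemma \ref{lemblock} yield
\begin{equation}\label{sumblocks}
J(x,\pi)\le g(x,b)+r\Delta^2\big(\Gamma(k')+1\big)\sum_n\E e^{-c\rho_n}.
\end{equation}
A jump at a common endpoint of two blocks may be counted twice. This is harmless, because $1-g'\ge0$ on $[\underline b,\infty)$.

{\bf Step 3: counting the blocks.} Work conditionally on $\F_{\rho_n}$. We have $\E N_H=0$, $\E N_H^2\ge H$ and $\E N_H^4\le3\bar v^4H^2$. By H\"older's inequality,
\[
\E N_H^-=\tfrac12\E|N_H|\ge\frac{(\E N_H^2)^{3/2}}{2(\E N_H^4)^{1/2}}\ge\frac{\sqrt H}{4\bar v^2}.
\]
For small $\eps$, the block ends with a reserve of at most $\underline b+\Delta(N_H+k+2)$. The next block cannot start until the reserve is at least $\underline b$. By \eqref{hprime},
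\[
\frac1{r\Delta}\Big(1-\frac{h(\underline b-\Delta y)}{h(\underline b)}\Big)\to y
\]
locally uniformly in $y\ge0$. The variables $N_H$ are uniformly integrable over all policies. So Lemma \ref{lemg}(b) gives, for large $H$ and then small $\eps$,
\[
1-\E[e^{-c(\rho_{n+1}-\rho_n)}|\F_{\rho_n}]
\ge r\Delta\Big(\frac{\sqrt H}{4\bar v^2}-k-3\Big)\ge\frac{r\Delta\sqrt H}{8\bar v^2}.
\]
The same lemma gives $\E e^{-c\rho_1}\le h(x\wedge\underline b)/h(\underline b)\le2\omega(x)$. Summing the geometric series in \eqref{sumblocks}, we obtain
\[
J(x,\pi)\le g(x,b)+\frac{16\bar v^2(\Gamma(k')+1)}{\sqrt H}\,\Delta\,\omega(x).
\]
Since $\Gamma(k')<\infty$ and $H$ is arbitrarily large, the theorem follows.
\end{proof}

Conversely, a good local policy can be turned into a solvent policy. Fix $k\ge0$, $\eta\in(0,1]$, $M\ge1$ and a $k$-feasible local policy $(H,v,D)$. By Lemma \ref{lemloc} we can choose $A\ge0$ with $\E(X_H+A)^-\le1$. Put $b=q+(k+\eta)\Delta$ and $\widetilde X=(R-b)/\Delta$.

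The \emph{cyclic policy} uses $a^*(R)$ and pays nothing until the reserve is at least $b$. From then until bankruptcy it alternates between two phases.

\smallskip\noindent
\emph{Block.} At the starting time $\rho$, pay the reserve down to $b$. Then run the local policy, driven by $B$ from \eqref{zoom}, for a time $\theta H$. That is, at time $\rho+\theta t$ the rate is $\alpha v_t$, and the further dividends paid so far amount to $\Delta D_t$. Let $\xi$ be the value of $\widetilde X$ at the end of the block, and put $\hat\xi=\min\{0,\max\{\xi,-A\}\}$.

\smallskip\noindent
\emph{Waiting phase.} Pay nothing. At time $\theta t$ after the end of the block, use the rate
\[
\alpha+(a^*(R)-\alpha)\min\big\{1,(\widetilde X-\hat\xi-M+t/8)^+\big\}.
\]
Start the next block at the first $t\ge M$ at which $R\ge b$.

\smallskip
The coefficients in the waiting phase are Lipschitz, and each cycle lasts at least $M\theta$, so the policy is well defined. We call $\hat\xi+M-t/8$ the \emph{guard line}. On and below it the rate is $\alpha$.

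\begin{theorem}\label{lower}
For each $\eta\in(0,1]$ there are $M$ and $C_\eta$, independent of $k$ and of the local policy, with the following property. If $\E\G>C_\eta$, then for all small $\eps$ the cyclic policy $\pi$ is solvent, and $J(x,\pi)\ge g(x,q+(k+\eta)\Delta)$ for all $x>0$.
\end{theorem}

\begin{proof}
The constants $C$ do not depend on $k,\eta,M,A$ or the local policy. How small $\eps$ has to be may depend on all of these.

{\bf Step 1: the risk in one waiting phase.} Take a stopping time in a block at which $Z\le e^k$. We will show that $p\le\eps$ at that time. By feasibility and the optional section theorem, this proves \eqref{test}.

Condition on the past at the chosen time, and measure time from there in units of $\theta$. The horizon of the test is then $z^2$. Let $t_0\le H$ be the end of the current block and $t_j$ the end of the $j$th later block, so that $t_j-H\ge jM$ for $j\ge1$. Let $\xi_j$ be the value of $\widetilde X$ at $t_j$.

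Bankruptcy during a block requires $\widetilde X$ to reach $-b/\Delta$, and $b/\Delta\sim z^2$. At most $2+z^2$ blocks meet $[0,z^2]$. By Lemma \ref{lemloc} and \eqref{drift}, the probability of bankruptcy in one of them is at most $2(2+z^2)e^{-c_1z^4}=o(\eps)$, where $c_1>0$ depends on $H$.

Suppose that the company is alive at $t_j<z^2$. Let $Q_j$ be the conditional probability, given the past at $t_j$, of bankruptcy in the ensuing waiting phase by time $z^2$. Up to time $z^2$ the guard line stays above $-A-z^2/8$, which corresponds to a reserve larger than $2\Delta$. Below the line, the reserve is a Brownian motion with constant coefficients. In particular, bankruptcy at exactly $z^2$ has probability zero: it forces the Brownian increment from some earlier rational time to take a value known at that time.

Apply It\^o's formula to $U(t_j+t,k+\eta+\widetilde X_{t_j+t})$ during the waiting phase. This process is bounded and nonnegative, and it equals $1/\eps$ at a bankruptcy before $z^2$. Its drift vanishes below the guard line, because $\psi_t=\A^\alpha\psi$. Above the line, Lemma \ref{lemU} bounds the drift by
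\[
C(|U_y|+|U_{yy}|)\le Ce^{-k-\hat\xi_j-M+t/8}\,e^{-(1/2-C/z)(t_j+t)} .
\]
Integrating over $t$ and using $e^{-\hat\xi_j}\le1+e^{-\xi_j}$, we obtain
\begin{equation}\label{Qj}
\frac{Q_j}\eps\le U(t_j,k+\eta+\xi_j)+Ce^{-k-M}(1+e^{-\xi_j})\,e^{-(1/2-C/z)t_j}.
\end{equation}

{\bf Step 2: solvency.} Set $Q_j=0$ where it has not been defined. For $j=0$, the condition $Z\le e^k$ says that $e^{-t_0/2}\E e^{-X_H}\le e^k$. By Lemma \ref{lemU}, Lemma \ref{lemloc}(a) and \eqref{drift}, the first term in \eqref{Qj} has expectation at most $e^{-\eta}+o(1)$. The second has expectation at most $Ce^{-M}$.

For $j\ge1$, condition on the past at the start $t_j-H$ of that block. Since $Z_0\le e^k$, the conditional mean of $e^{-\xi_j}$ is at most $2e^{k+H/2}$ for small $\eps$. Also
\[
e^{-(1/2-C/z)t_j}\le2e^{-H/2}e^{-jM/4}.
\]
With the bound on $U$ in Lemma \ref{lemU}, \eqref{Qj} gives $\E Q_j\le C\eps e^{-jM/4}$. Adding all contributions,
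\[
p/\eps\le e^{-\eta}+Ce^{-M/4}+o(1).
\]
Fix $M\ge1$, depending only on $\eta$ and the model, with $e^{-\eta}+Ce^{-M/4}<1$. The policy is then solvent for small $\eps$.

{\bf Step 3: the return.} We use \eqref{identity}. Before the first block, $dI^b=0$. By Lemma \ref{lemblock}, each block contributes $r\Delta^2(\E\G+o(1))$, conditionally on and discounted to its start.

In a waiting phase, $dI^b=-\Lambda_b\,dt$. By Lemma \ref{lemg}(a), the expected loss during $t\le M$ is at most $CM\theta$ for small $\eps$. For $t>M$ the reserve is below $b$. So $\Lambda_b\le C$, and $\Lambda_b=0$ unless $\widetilde X\le\hat\xi+M+1-t/8$. For small $\eps$ we have $\widetilde X\ge\xi+N'_t-t/16$, where $N'$ is a continuous martingale with $N'_0=0$ and $\langle N'\rangle_t\le\bar v^2t$. A loss therefore requires
\[
N'_t+t/16\le y:=M+1+(\xi+A)^- .
\]
For $t\ge32y$ this has conditional probability at most $e^{-t/(2048\bar v^2)}$. Hence the expected rescaled time during which a loss occurs is at most $C\,\E y\le CM$.

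Each cycle thus contributes at least $r\Delta^2(\E\G-CM+o(1))$, discounted to its start. With $C_\eta=CM$ this is positive for small $\eps$. Summing over the cycles gives $J(x,\pi)\ge g(x,b)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
The lower bound on $\kappa$ is Lemma \ref{lemloc}(c).

The local policy with $H=0$ and $D_0=k$ is $k$-feasible and has $\G=k^2/2$. Take $\eta=1$, $A=k$ and $k^2/2>C_1$ in Theorem \ref{lower}. The resulting cyclic policy is the one described in (ii), and it shows that $V(x)\ge g(x,q+(k+1)\Delta)$. Comparing this with Theorem \ref{upper} by means of Lemma \ref{lemg}(c), we get $\kappa\le k+1<\infty$.

Since $g(x,b)$ decreases in $b$, it is enough to prove \eqref{sandwich} for $\eta\le1$. We have $\Gamma(\kappa+\eta/2)=\infty$, so some $(\kappa+\eta/2)$-feasible local policy has $\E\G>C_{\eta/2}$. Theorem \ref{lower} then gives the lower bound in \eqref{sandwich}, and completes (ii). The upper bound follows from Theorem \ref{upper} with $k=\kappa-\eta/2$ and Lemma \ref{lemg}(c). That lemma and $h'(q)/h(q)\to r$ also turn \eqref{sandwich} into \eqref{expansion}.

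For (iii), run $\pi_b^*$ from $b$. Until the reserve reaches $b_0$ the rate is $\beta$, and $m_\beta>0$, so $b-R_t\le s_\beta\max_{u\le t}(W_u-W_t)$. By L\'evy's theorem and the reflection principle,
\[
\Prob[\tau\le T]\le4\Phi\Big(-\frac{b-b_0}{s_\beta\sqrt T}\Big).
\]
Since $4\Phi(-z-1)\le\eps$ for $z\ge1$, we get $b^*\le b_0+s_\beta\sqrt T(z+1)$. By \eqref{hprime}, $g(x,b)\asymp e^{-rb}$ for fixed $x$. So $g(x,b^*)$ is at least a positive multiple of $e^{-rs_\beta\sqrt T\,z}$. Together with \eqref{chain} and Theorem \ref{feedback}, this gives the first two relations in (iii). The third holds because $V(x)\asymp e^{-rs_\alpha\sqrt T\,z}$ by \eqref{expansion}.
\end{proof}

\section{\bf Appendix}

\begin{proof}[\bf Proof of Lemma \ref{lemg}]
By \eqref{hprime}, $h'/h$ and $h''/h'$ tend to $r$ at infinity, and $h'$ increases on $[b_0,\infty)$. Hence $g,g',g''$ are bounded on $[0,b]$, uniformly in $b$. On $[0,b]$ the assertions about $\Lambda_b$ now follow from \eqref{hjb}. The same equation gives
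\begin{equation}\label{Lambda}
\Lambda_b(a,y)=
\begin{cases}
\frac12(s_\beta^2-s_a^2)g''(y)+\mu(\beta-a)g'(y),&b_0\le y\le b,\\[2pt]
\frac12s_\beta^2g''(b)+\mu(\beta-a)+c(y-b),&y>b,
\end{cases}
\end{equation}
which settles the case $y>b$.

The function $g$ is $C^1$, with $g'$ bounded and Lipschitz, and $g(0)=0$. Apply the generalized It\^o formula to $e^{-ct}g(R_t)$ up to $t\wedge\tau$. Both $R_{t\wedge\tau}$ and $L_t$ are at most $x+m_\beta t+\sup_{u\le t}|\int_0^us_a\,dW|$, which has mean $O(1+t)$. So all terms are integrable and $\E[e^{-ct}g(R_t);t<\tau]\to0$. Letting $t\to\infty$ gives \eqref{identity}.

Part (b) holds because $e^{-ct}h(R_t)$ is a local supermartingale before $\tau$, by \eqref{hjb}, and $R$ has no upward jumps. For (c), note that
\[
\partial_bg(x,b)=-h(x\wedge b)\frac{h''(b)}{h'(b)^2}=-(1+o(1))\,\omega(x),
\]
uniformly in $x>0$ and $|b-q|\le|k|\Delta$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lemU}]
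Let $\vartheta_0=m_\alpha\sqrt T/s_\alpha$. For $t<z^2$ we have
\[
u(T-\theta t,q+\Delta y)=\Phi(-\zeta),\qquad
\zeta=\frac{z^2+y-\vartheta_0t/z}{n},\quad n=\sqrt{z^2-t}.
\]
On compact sets $\zeta=z+(y+t/2+o(1))/z$. Mills' ratio and $\psi\sim2u$ give both limits.

For all real $\zeta$ and all $n\ge0$,
\[
\Phi(-\zeta)\le\frac C{1+n}\,e^{n^2/2-n\zeta}.
\]
This is clear for $\zeta<0$. For $\zeta\ge0$ it follows from $\Phi(-\zeta)\le Ce^{-\zeta^2/2}/(1+\zeta)$ and $1+n\le(1+\zeta)(1+|n-\zeta|)$. In our case the exponent equals $-z^2/2-y-t/2+\vartheta_0t/z$.

The strong Markov property gives $u(t',y')\ge\psi(t',y')\inf_{0<t''\le T}u(t'',0)$ for $t'\le T$, so $\psi\le Cu$. Moreover $\eps\ge e^{-z^2/2}/(Cz)$. Finally $z/(1+n)\le2e^{t/z}$, as one sees by treating $t\le z^2/2$ and $t>z^2/2$ separately. These inequalities prove the bound on $U$.

On $\{q+\Delta y>0\}$, the function $U$ is smooth, also across $t=z^2$, and it solves $U_t+\frac12U_{yy}+(\vartheta_0/z)U_y=0$. The interior derivative estimates for this equation on $[t,t+1]\times[y-1,y+1]$ give the remaining bound.
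\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lemloc}]
(a) Payments leave $X\ge-K$. So for $t'\ge t$, on $\{X_t\ge-K\}$,
\[
D_{t'}-D_t\le X_t+K+\sup_{[t,t']}(N-N_t).
\]
Hence $X_{t'}\ge-K-2\sup_{[t,H]}|N-N_t|$, and the exponential martingale inequality gives the claim.

(b) Since $v\ge1$, we have $\E[e^{-(N_H-N_t)}|\F_t^B]\ge e^{(H-t)/2}$. As $D$ is nondecreasing, $Z_t\ge e^{-X_t}$.

(c) Take a $k$-feasible local policy with $e^k=2\bar v^2$. By (a), (b) and $X\le N$, the variable $\sup|X|$ has all exponential moments. So the local martingales below are martingales. The process $Z$ is continuous, and $dZ-\frac12Z\,dt$ is the differential of a martingale. Put $Z_{0-}=Z_0$ and
\[
S=\cosh(X^-)+\bar v^2-1-Z/2 .
\]
Up to a martingale,
\[
dS=\Big(\tfrac12v^2\cosh(X)\one_{\{X\le0\}}-\tfrac14Z\Big)dt+\sinh(X^-)\circ dD .
\]
On $\{S>0\}$ we have $Z/4<\frac12(\cosh(X^-)+\bar v^2-1)$. There the drift is at least $-\frac12(\bar v^2-v^2)$ if $X\le0$, and at least $-\frac12\bar v^2$ if $X>0$. In both cases it is at least $-\ell(v,X)$.

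For $dD$-almost every $t$ we have $Z_t\le2\bar v^2$. At such times $S_{t-}\ge0$ and $S_t\ge0$, and $S_t>0$ if $X_t<0$. So the dividend term passes unchanged into the Tanaka--Meyer formula for $S^+$. Since $\sinh y\ge y$ for $y\ge0$, that formula gives $\E S_H^+\ge\E\G$. Finally $Z_H=e^{-X_H}$ implies $S_H\le\bar v^2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lemblock}]
If $R_{\rho-}<b$, replacing $R_{\rho-}$ by $b$ adds $\int_{R_{\rho-}}^b(1-g')\ge0$ to the left side. Payments above $b$ contribute nothing. It is therefore enough to prove equality when $R_{\rho-}=b$.

Work conditionally on $\F_\rho$. By Lemma \ref{lemloc}(a), \eqref{drift} and $X=N-D\le N$, the variables $D_H$ and $\sup|\widetilde X|$ have moments of all orders, bounded uniformly over policies and small $\eps$. In particular, bankruptcy in the block has probability $o(1)$. By \eqref{hprime} and \eqref{Lambda},
\[
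\frac{1-g'(b+\Delta y)}{r\Delta}\to y^-,\qquad
\frac{\theta\,\Lambda_b(\alpha v,b+\Delta y)}{r\Delta^2}\to\ell(v,y).
\]
The first limit is uniform on $y\ge-K$. The second is uniform for $v\in[1,\bar v]$ and bounded $y$, and its left side is at most $C(1+|y|)$. The discount factor tends to $1$ uniformly on the block. Hence the left side of the assertion, divided by $r\Delta^2$, equals
\[
\E\Big[\int_{[0,H]}\widetilde X^-\circ dD-\int_0^H\ell(v_t,\widetilde X_t)\,dt\Big]+o(1).
\]
Put $\eta=CH/z$, with $C$ from \eqref{drift}. Replacing $\widetilde X$ by $X$ changes the first integral by at most $\eta D_H$, and the second by at most $\frac12\bar v^2\int_0^H\one_{\{|X_t|\le\eta\}}dt$. It\^o's formula for the function $\phi$ with $\phi(0)=\phi'(0)=0$ and $\phi''=\one_{[-\eta,\eta]}$ gives
\[
\E\int_0^H\one_{\{|X_t|\le\eta\}}dt\le2\eta\,\E(|X_H|+D_H).
\]
Both changes are therefore $o(1)$ in expectation.
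\end{proof}

\end{document}
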